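\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[noadjust]{cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\bL}{\boldsymbol{\mathcal{L}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Nb}{\bar N}
\begin{document}

\title{Secretive Coded Caching with Linear Keys and Equally Loaded Shared Caches: The Exact Many-User Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study \emph{secretive coded caching} with $N\geq 2$ files, $\Lambda$ helper caches of size $M$, and $K$ users, each attached to one helper and holding a private key of the size of one file. Meel and Rajan proposed a scheme for this network and left its optimality open. We determine the optimal trade-off for equally loaded helpers and \emph{linear keys}, that is, keys that are jointly uniform on a linear code, as one-time pads are. Helper placement, delivery and decoding are arbitrary. Up to an additive term that does not depend on $K$, the optimal rate is the piecewise linear curve through the points $(M,R)=\big(\frac{(N-1)t}{\Lambda-t},\frac{K}{t+1}\big)$. If, in addition, the keys and each broadcast are separately independent of the library and helper contents, as in the Meel--Rajan scheme, this curve is exactly optimal for all $N$, $\Lambda$ and $K$. The Meel--Rajan scheme needs $N/(N-1)$ times as much helper memory. We show that it is nevertheless exactly optimal, for equal loads and $N\geq K$, among schemes that encode each file separately and draw the keys independently of the library and helper contents. For arbitrary keys and loads, we determine the optimal rate within a factor of $2$, up to the same additive term.
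\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{C}{oded} caching, introduced by Maddah-Ali and Niesen \cite{MN}, uses content stored before the demands are known to make one broadcast packet useful to several users. In \emph{secretive} coded caching \cite{RPKP}, each user must also learn nothing about the files it did not request. Meel and Rajan \cite{MR} brought this requirement to the shared cache network of \cite{PUE}, where $K$ users are served by $\Lambda$ helper caches. Users at the same helper see the same cached content and the same broadcast, so each of them is also given a private key of the size of one file. With $N$ files and equally loaded helpers, the scheme of \cite{MR} achieves rate $K/(t+1)$ with helper memory $Nt/(\Lambda-t)$, for $t=0,\dots,\Lambda-1$. Whether this can be improved was left open.

Peter \emph{et al.} \cite{PNR} derived a cut-set bound for this network, which leaves a gap of a factor $\Lambda$ when $N\geq 2K$. For dedicated caches, Fang \emph{et al.} found the two end points of the trade-off \cite{FLK1} and the whole trade-off for three users \cite{FLK3}. With demand privacy as a further requirement, they gave a scheme that shares $N-1$ file differences in place of $N$ files, and showed that it is within a factor $9/2$ of optimal \cite{FLK2}. Without secrecy, Yu \emph{et al.} \cite{YMA} determined the trade-off within a factor of about $2$, and exactly for up to five users and a large library. None of these converses gives the whole curve for an arbitrary number of caches.

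We obtain the whole curve, for every number of helpers and files, under an assumption that concerns only the joint distribution of the keys. We say that the keys are \emph{linear} if they are jointly uniform on a linear code. This holds for the one-time pads of \cite{MR,PNR} and for every linear scheme. The helper contents may be nonlinear and coded across files, and the delivery may be nonlinear. We call a scheme \emph{padded} if the keys and each broadcast are separately independent of the library and helper contents. The schemes of \cite{MR,PNR} are padded. Our contributions are as follows.
\begin{itemize}
\item For equal loads and linear keys, the optimal rate is the interpolation of the points $\big(\frac{(N-1)t}{\Lambda-t},\frac{K}{t+1}\big)$, up to an additive term independent of $K$. This determines the rate per user as $K\to\infty$. Among padded schemes with linear keys, the curve is exactly optimal for all finite parameters (Theorem~\ref{thm1}).
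\item For arbitrary keys and any association profile, our scheme is within a factor of $2$ of optimal, and it is optimal for $M\leq (N-1)/(\Lambda-1)$. Both statements hold up to the same additive term, which is absent for padded schemes (Theorem~\ref{thm2}).
\item For equal loads and $N\geq K$, the scheme of \cite{MR} is exactly optimal among all schemes, linear or not, that encode each file separately and draw the keys independently of the library and helper contents (Theorem~\ref{thm3}).
\end{itemize}

The main converse uses the feature that sets this network apart. Only the key separates a user from its neighbours, and a key of unit size has no room to spare: it is determined by the broadcast, the helper and the requested file. The broadcast must therefore carry nearly all of the entropy of the keys. We bound this entropy by testing the keys against demands in which $N-1$ randomly chosen users at each helper deviate from a common request.

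Several ingredients have precedents. Sharing file differences, and comparing demands with a request for a reference file, are from \cite{FLK1,FLK2}. Lemma~\ref{lem1} uses the same entropy identities as \cite{FLK2,FLK3}. Our chain of subspaces is in the spirit of the iterated intersections used for linear regenerating codes \cite{PK,Duursma}. The staggered demands in Section~\ref{sec4D} are adapted from the proof of \cite[Theorem~4]{YMA}.

Section~\ref{sec2} gives the model and Section~\ref{sec3} the scheme. Section~\ref{sec4} develops the lower bounds, Section~\ref{sec5} collects the main results, and Section~\ref{sec6} concludes.

\section{Problem Setup}\label{sec2}
The server holds $N\geq 2$ independent files $W=(W^1,\dots,W^N)$, each uniform on $\mathbb{F}_q^B$. Entropies are taken to base $q$, and all alphabets are finite. There are $\Lambda\geq 2$ helpers and $K$ users. The ordered set of users at helper $\lambda$ is $\cU_\lambda$, and its $j$th member is $\cU_\lambda(j)$. The \emph{profile} is $\bL=(\cL_1,\dots,\cL_\Lambda)$, where $\cL_\lambda=|\cU_\lambda|$ and $\cL_1\geq\dots\geq\cL_\Lambda\geq 1$. It is \emph{uniform} if every $\cL_\lambda$ equals $L=K/\Lambda$. Unlike \cite{MR}, we also allow $N<K$. The server may use private randomness in each of the four phases of \cite{MR}:
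\begin{enumerate}[a)]
\item \textit{Helper placement:} Helper $\lambda$ stores $Z_\lambda$, with $H(Z_\lambda)\leq MB$.
\item \textit{Association:} The server learns $\cU_1,\dots,\cU_\Lambda$.
\item \textit{Key placement:} User $k$ stores a key $T_k\in\mathbb{F}_q^B$.
\item \textit{Delivery:} For the demand vector $\bd\in[N]^K$, the server broadcasts $X_\bd$, with $H(X_\bd)\leq RB$.
\end{enumerate}
For every $\bd\in[N]^K$, every $\lambda$ and every $k\in\cU_\lambda$, we require
\begin{align}
H(W^{d_k}\mid X_\bd,Z_\lambda,T_k)&=0,\label{dec}\\
I(W^{[N]\setminus d_k};X_\bd,Z_\lambda,T_k)&=0.\label{secr}
\end{align}
The optimal rate of a class of schemes is the infimum of $R$ over that class, with $q$ and $B$ free. Our lower bounds hold even if the association is known during helper placement.

Write $T=(T_1,\dots,T_K)$ and $V=(W,Z_1,\dots,Z_\Lambda)$. We use the following terms.
\begin{itemize}
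\item The keys are \emph{linear} if $T$ is uniform on a subspace of $\mathbb{F}_q^{BK}$. They may depend on $V$ in any way.
\item The keys are \emph{fresh} if $I(T;V)=0$.
\item A scheme is \emph{padded} if its keys are fresh and $I(X_\bd;V)=0$ for every $\bd$.
\item A placement is \emph{file-wise} if $Z_\lambda=(Z_\lambda^1,\dots,Z_\lambda^N)$ and the tuples $V^n=(W^n,Z_1^n,\dots,Z_\Lambda^n)$, $n\in[N]$, are mutually independent.
\end{itemize}
The scheme of \cite{MR} has all four properties.

Throughout, $\Nb=N-1$, $m=M/\Nb$ and $x^+=\max\{x,0\}$. For $x\geq 0$, define
\begin{equation}\label{rho}
\rho(x)=\max_{s\in[\Lambda]}\frac{\binom{\Lambda+1}{2}-\binom{\Lambda-s+1}{2}(1+x)}{\binom{s+1}{2}}.
\end{equation}
For $t\in\{0,\dots,\Lambda-1\}$, put $x_t=t/(\Lambda-t)$. We have
\begin{multline*}
\binom{s+1}{2}\frac{\Lambda}{t+1}+\binom{\Lambda-s+1}{2}(1+x_t)-\binom{\Lambda+1}{2}\\
=\binom{\Lambda+1}{2}\frac{(s-t)(s-t-1)}{(t+1)(\Lambda-t)}.
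\end{multline*}
The right side is nonnegative for integer $s$, and vanishes at $s=t$ and $s=t+1$. Hence $\rho$ interpolates linearly between the points $\big(x_t,\frac{\Lambda}{t+1}\big)$, and equals $1$ for $x\geq\Lambda-1$. In this notation, the rate of \cite{MR} on the uniform profile is $L\rho(M/N)$.

\section{Proposed Scheme}\label{sec3}
As in \cite{FLK2}, we share the differences between the files and a reference file. In \cite{FLK2}, the reference file is restored by correction terms stored with the keys. Here it is carried by the broadcast, so the keys remain fresh. The scheme is binary, and $+$ denotes XOR in this section. We begin with an example.

\emph{Example 1:} Let $N=2$, $\Lambda=3$, $L=2$ and $M=1/2$. Split each file into two packets and append their parity, so that $W^n_{12}+W^n_{13}+W^n_{23}=0$. Draw a uniform packet $S_1$, and choose $S_2,S_3$ such that $S_\lambda+S_\mu=W^1_{\lambda\mu}+W^2_{\lambda\mu}$ for all $\lambda<\mu$. Helper $\lambda$ stores $S_\lambda$. The first users of helpers $\lambda$ and $\mu$ share a pad $\Theta_{\lambda\mu}$. If the three first users request files $2,2,1$, the server sends
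\begin{gather*}
\Theta_{12}+W^1_{12}+S_1+S_2,\\
\Theta_{13}+W^1_{13}+S_3,\qquad \Theta_{23}+W^1_{23}+S_3.
\end{gather*}
The user at helper 1 removes its pads and adds $S_1$ to the second packet, which gives $W^2_{12}$ and $W^2_{13}$. The other two users decode similarly. The second users are served in the same way with new pads. The rate is $3$, for which the scheme of \cite{MR} needs $M=1$.

\subsection{Placement and Delivery}
Fix $t\in\{0,\dots,\Lambda-1\}$. A packet has $B/\binom{\Lambda-1}{t}$ bits. Below, $\cT$ and $\cQ$ denote subsets of $[\Lambda]$ of sizes $t$ and $t+1$.

\subsubsection{File encoding}
For a family of packets $v=(v_\cT)$, define $(\delta v)_\cQ=\sum_{\mu\in\cQ}v_{\cQ\setminus\mu}$, and let $\mathcal{W}$ be the image of $\delta$. For each $\lambda$, the map $w\mapsto(w_\cQ)_{\cQ\ni\lambda}$ is a bijection from $\mathcal{W}$ to the $\binom{\Lambda-1}{t}$-tuples of packets. It is onto, because if $v$ vanishes on the sets containing $\lambda$, then $(\delta v)_\cQ=v_{\cQ\setminus\lambda}$ for $\cQ\ni\lambda$. It is one-to-one, because every $w=\delta v$ satisfies
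\[
w_\cQ=\sum_{\mu\in\cQ}w_{(\cQ\cup\lambda)\setminus\mu}\quad\text{for }\lambda\notin\cQ.
\]
We may thus identify each file with an element of $\mathcal{W}$. Set $S^1=0$. For $n=2,\dots,N$, draw $S^n=(S^n_\cT)$ independently and uniformly subject to $\delta S^n=W^n+W^1$. Then $W^1,S^2,\dots,S^N$ are independent and uniform.

\subsubsection{Placement of shares}
Helper $\lambda$ stores $S^n_\cT$ for all $n\geq2$ and $\cT\ni\lambda$. Hence $M=\Nb t/(\Lambda-t)$, that is, $m=x_t$. This step does not use the association.

\subsubsection{Placement of keys}
For each pair $(j,\cQ)$ with $1\leq j\leq\max_{\mu\in\cQ}\cL_\mu$, draw an independent uniform packet $\Theta_{j,\cQ}$. User $\cU_\lambda(j)$ stores $\Theta_{j,\cQ}$ for all $\cQ\ni\lambda$, which takes $B$ bits.

\subsubsection{Transmission}
For each such pair, the server sends
\begin{equation}\label{tx}
Y_{j,\cQ}=\Theta_{j,\cQ}+W^1_\cQ+\sum_{\mu\in\cQ:\,\cL_\mu\geq j}S^{d_{\cU_\mu(j)}}_{\cQ\setminus\mu}.
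\end{equation}

\subsection{Calculation of Rate}
There are $\binom{\Lambda-r}{t}$ sets $\cQ$ with least element $r$, and each gives $\cL_r$ packets. The rate is therefore
\begin{equation}\label{rate}
\sum_{r=1}^{\Lambda}\cL_r\binom{\Lambda-r}{t}\Big/\binom{\Lambda-1}{t}.
\end{equation}
This is the rate of \cite{MR}, at $(N-1)/N$ times the memory. Let $R^s(\bL,M)$ interpolate \eqref{rate} linearly between consecutive values of $t$, and be constant for $m\geq\Lambda-1$. Memory sharing approaches $R^s(\bL,M)$ arbitrarily closely, and keeps the keys linear and the scheme padded. On the uniform profile, \eqref{rate} equals $K/(t+1)$, so $R^s(\bL,M)=L\rho(m)$.

\subsection{Proof of Correctness}
Let $k=\cU_\lambda(j)$ and $\cQ\ni\lambda$. Helper $\lambda$ knows $S^n_{\cQ\setminus\mu}$ for every $n$ and every $\mu\in\cQ\setminus\lambda$. Since $W^{d_k}=W^1+\delta S^{d_k}$, equation \eqref{tx} gives
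\begin{equation}\label{view}
Y_{j,\cQ}+\Theta_{j,\cQ}=W^{d_k}_\cQ+(\text{a function of }Z_\lambda).
\end{equation}
User $k$ thus obtains $W^{d_k}_\cQ$ for all $\cQ\ni\lambda$, and these packets determine its file.

\subsection{Proof of Secrecy}
Given $(Z_\lambda,W^1)$, the shares $S^n_\cT$ with $n\geq 2$ and $\lambda\notin\cT$ are independent and uniform. So are the packets $(\delta S^n)_\cQ$ with $\cQ\ni\lambda$, and hence so are $W^2,\dots,W^N$. As $W^1$ is independent of $Z_\lambda$, we get $I(W;Z_\lambda)=0$. Every transmitted packet has its own pad, so $X_\bd$ is independent of $V$, and $I(W;X_\bd,Z_\lambda)=0$. By \eqref{view}, the key $T_k$ is a function of $(X_\bd,Z_\lambda,W^{d_k})$. This proves \eqref{secr}, and shows that the scheme is padded. Its keys are linear by construction.

\section{Lower Bounds}\label{sec4}
\subsection{From the Keys to the Rate}
\begin{lem}\label{lem1}
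Every scheme has $I(W;Z_\lambda)=0$. Suppose that two users in $\cU_\lambda$ request different files under $\bd$, or that the scheme is padded. Then
\begin{align}
I(W;X_\bd,Z_\lambda)&=0,\label{blind}\\
H(T_k\mid X_\bd,Z_\lambda,W^{d_k})&=0\quad\text{for all }k\in\cU_\lambda.\label{pad}
\end{align}
\end{lem}
\begin{IEEEproof}
Let $k\in\cU_\lambda$ and $O=(X_\bd,Z_\lambda)$. By \eqref{dec} and \eqref{secr}, $W^{[N]\setminus d_k}$ is independent of $(O,W^{d_k})$. Hence
\[
I(W;O)=I(W^{d_k};O),\qquad I(W;Z_\lambda)=I(W^{d_k};Z_\lambda).
\]
The second quantity is zero, by \eqref{secr} for a demand in which $k$ requests another file. If a user in $\cU_\lambda$ requests a file other than $d_k$, the first is zero by \eqref{secr} for that user. If the scheme is padded, then $I(W;O)=I(W;Z_\lambda)+I(W;X_\bd\mid Z_\lambda)=0$. This proves \eqref{blind}. Finally, \eqref{dec} and \eqref{blind} give
\[
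B\geq H(T_k\mid O)=B+H(T_k\mid O,W^{d_k}),
\]
which proves \eqref{pad}.
\end{IEEEproof}

Let $T'$ be any collection of keys whose helpers satisfy the hypothesis of Lemma~\ref{lem1} under $\bd$. By \eqref{pad}, $T'$ is a function of $(X_\bd,V)$, so $H(T'\mid V)\leq H(X_\bd)$. Therefore
\begin{equation}\label{keyrate}
H(X_\bd)\geq H(T')-I(T;V),
\end{equation}
where $I(T;V)\leq H(V)\leq(N+\Lambda M)B$. The next lemma lets us enlarge the population of a padded scheme at no cost in helper memory.

\begin{lem}\label{lem2}
Given a padded scheme for $\bL$ and an integer $r\geq1$, there is a scheme for $r\bL$ with the same helper contents whose keys are $r$ independent copies of $T$.
\end{lem}
\begin{IEEEproof}
Split the users into $r$ batches of profile $\bL$. Give batch $i$ a copy $T^{(i)}$ of $T$, the copies being independent of each other and of $V$. If batch $i$ has demand $\bd$, draw $X^{(i)}$ from the conditional law of $X_\bd$ given $(V,T)$, evaluated at $(V,T^{(i)})$. Do this independently for each batch, and broadcast all the $X^{(i)}$.

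The pairs $(T^{(i)},X^{(i)})$ are conditionally independent given $V$, and each $X^{(i)}$ is independent of $V$. So the broadcasts for the other batches are jointly independent of $(V,T^{(i)},X^{(i)})$. Conditions \eqref{dec} and \eqref{secr} thus carry over to batch $i$.
\end{IEEEproof}

\subsection{Linear Keys}
\begin{prop}\label{prop1}
On a uniform profile with $L\geq N$, every scheme with linear keys satisfies $H(T)\geq(L-\Nb)\rho(m)B$.
\end{prop}
\begin{IEEEproof}
Put $D=H(T)$ and $\ell=(L-\Nb)B$. By \eqref{rho}, we must show, for each $s\in[\Lambda]$ and with $u=\Lambda-s$, that
\begin{equation}\label{goal}
\binom{s+1}{2}D+\binom{u+1}{2}(1+m)\ell\geq\binom{\Lambda+1}{2}\ell.
\end{equation}

\emph{Step 1: Test demands.} For each $\lambda$, choose a set $\cJ_\lambda\subset\cU_\lambda$ of $\Nb$ users, and let $\cJ_\lambda^c=\cU_\lambda\setminus\cJ_\lambda$. The users in $\cJ_\lambda$ request the files $2,\dots,N$, one each, and the users in $\cJ^c_\lambda$ request file $1$. Since $L\geq N$, Lemma~\ref{lem1} applies at every helper. Let $C=(X_\bd,W^1)$.

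By \eqref{pad}, $T_{\cJ_\lambda^c}$ is a function of $(C,Z_\lambda)$. By \eqref{blind}, the files $W^2,\dots,W^N$ have entropy $\Nb B$ given $(C,Z_\lambda)$, and by \eqref{dec} they are determined once $T_{\cJ_\lambda}$ is also given. Hence
\begin{align}
H(T_{\cJ_\lambda}\mid C,Z_\lambda)=H(T_{\cJ_\lambda}\mid C,T_{\cJ_\lambda^c})&=\Nb B,\label{dev}\\
H(T_{\cU_\lambda}\mid C)&\leq(M+\Nb)B.\label{cap}
\end{align}
Any user can be placed in $\cJ_\lambda$. So \eqref{dev} also shows that each key is uniform given the other keys at its helper, and $H(T_{\cU_\lambda})=LB$. This gives $D\geq\ell$, which is \eqref{goal} for $u=0$. Assume $u\geq1$ from now on.

\emph{Step 2: A submodular function.} Let $E$ be the vector space of random variables that are linear combinations of key symbols. As the keys are linear, $\dim E=D$. Let $P_\lambda\subseteq E$ be spanned by the symbols of $T_{\cU_\lambda}$, which form a basis of it by Step 1. Let $P^\circ_\lambda\subset P_\lambda$ be spanned by the symbols of $T_{\cJ_\lambda^c}$, so that $\dim P_\lambda^\circ=\ell$. For a subspace $A\subseteq E$, define
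\[
h(A)=\min\{H(A\mid C),\,(M+\Nb)B\},
\]
where $H(A\mid C)$ is the joint conditional entropy of the elements of $A$. Then $h$ is nonnegative and monotone, $h(0)=0$, and
\begin{equation}\label{submod}
h(A+A')+h(A\cap A')\leq h(A)+h(A').
\end{equation}
Indeed, if $h(A)$ or $h(A')$ equals $(M+\Nb)B$, then \eqref{submod} follows from monotonicity. Otherwise it follows from the submodularity of entropy.

By \eqref{cap}, the truncation has no effect on subspaces of $P_\lambda$. For any subspace $A\subseteq E$, we therefore have
\begin{align}
h(A)-h(A\cap P^\circ_\lambda)&\geq h(A\cap P_\lambda)-h(A\cap P^\circ_\lambda)\nonumber\\
&\geq H(A\cap P_\lambda\mid C,P_\lambda^\circ)\nonumber\\
&=\dim(A\cap P_\lambda)-\dim(A\cap P_\lambda^\circ).\label{drop}
\end{align}
The last step holds because, by \eqref{dev}, $T_{\cJ_\lambda}$ is uniform given $(C,P_\lambda^\circ)$.

\emph{Step 3: A chain of subspaces.} Define $A_{\lambda,c}\subseteq E$ for $0\leq\lambda\leq\Lambda$ and $0\leq c\leq u$ as follows. Set $A_{\lambda,0}=0$, set $A_{0,c}=E$ for $c\geq1$, and for $\lambda,c\geq1$ set
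\begin{equation}\label{rec}
A_{\lambda,c}=A_{\lambda-1,c-1}+(A_{\lambda-1,c}\cap P_\lambda^\circ).
\end{equation}
Induction on $\lambda$ gives $A_{\lambda,c-1}\subseteq A_{\lambda,c}$. The two summands in \eqref{rec} thus intersect in $A_{\lambda-1,c-1}\cap P_\lambda^\circ$, and \eqref{submod} gives
\begin{multline}\label{one}
h(A_{\lambda,c})\leq h(A_{\lambda-1,c-1})+h(A_{\lambda-1,c}\cap P_\lambda^\circ)\\
-h(A_{\lambda-1,c-1}\cap P_\lambda^\circ).
\end{multline}
With $\dim$ in place of $h$, this holds with equality. Write
\begin{align*}
\Phi(\lambda,c)&=\sum_{i=1}^c h(A_{\lambda,i}), & p_{\lambda,c}&=\dim(A_{\lambda-1,c}\cap P_\lambda),\\
G(\lambda,c)&=\sum_{i=1}^c\dim A_{\lambda,i}, & p^\circ_{\lambda,c}&=\dim(A_{\lambda-1,c}\cap P^\circ_\lambda).
\end{align*}
When \eqref{one} is summed over the second index, its last two terms telescope. We obtain
\begin{align}
\Phi(\lambda,c)&\leq\Phi(\lambda-1,c-1)+h(A_{\lambda-1,c}\cap P_\lambda^\circ),\label{Phi}\\
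G(\lambda,c)&=G(\lambda-1,c-1)+p^\circ_{\lambda,c}.\label{G}
\end{align}
By \eqref{drop} and \eqref{Phi},
\[
\Phi(\lambda,c)\leq\Phi(\lambda-1,c)-(p_{\lambda,c}-p^\circ_{\lambda,c}).
\]
Since $\Phi(\Lambda,c)\geq0$ and $\Phi(0,c)\leq c(M+\Nb)B$, it follows that
\begin{equation}\label{loss}
\sum_{\lambda=1}^\Lambda(p_{\lambda,c}-p^\circ_{\lambda,c})\leq c(M+\Nb)B.
\end{equation}

\emph{Step 4: Averaging.} Inequality \eqref{loss} holds for every choice of the sets $\cJ_\lambda$. Now choose them independently and uniformly. The subspace $A=A_{\lambda-1,c}\cap P_\lambda$ depends only on $\cJ_1,\dots,\cJ_{\lambda-1}$, so condition on these sets.

Use the $LB$ symbols of $T_{\cU_\lambda}$ as a basis of $P_\lambda$, and fix $p_{\lambda,c}$ coordinates on which $A$ projects bijectively. The projection of $A$ on the coordinates of the users in $\cJ_\lambda$ has kernel $A\cap P_\lambda^\circ$. Its rank $p_{\lambda,c}-p^\circ_{\lambda,c}$ is at least the number of the fixed coordinates that belong to those users. Each coordinate does so with probability $\Nb/L$. Hence $\mathbb{E}[p_{\lambda,c}-p^\circ_{\lambda,c}]\geq(\Nb/L)\,\mathbb{E}[p_{\lambda,c}]$, or equivalently
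\[
\mathbb{E}[p^\circ_{\lambda,c}]\leq\frac{L-\Nb}{\Nb}\,\mathbb{E}[p_{\lambda,c}-p^\circ_{\lambda,c}].
\]
Using \eqref{loss} and summing over $c$, we get
\begin{equation}\label{upper}
\mathbb{E}\Big[\sum_{c=1}^u\sum_{\lambda=1}^\Lambda p^\circ_{\lambda,c}\Big]\leq\binom{u+1}{2}(1+m)\ell.
\end{equation}

\emph{Step 5: Counting dimensions.} The subspace $P^\circ_\lambda$ has codimension $D-\ell$ in $E$, so $p^\circ_{\lambda,u}\geq\dim A_{\lambda-1,u}-(D-\ell)$. By \eqref{G}, $G(\lambda,u)\geq G(\lambda-1,u)-(D-\ell)$. As $G(0,c)=cD$, this gives $G(\lambda,u)\geq uD-\lambda(D-\ell)$. Summing \eqref{G} over $\lambda$ and $c$ now yields
\begin{align*}
\sum_{c=1}^u\sum_{\lambda=1}^\Lambda p^\circ_{\lambda,c}
&=\sum_{\lambda=1}^\Lambda G(\lambda,u)+\sum_{c=1}^{u-1}\big(G(\Lambda,c)-G(0,c)\big)\\
&\geq\Lambda uD-\binom{\Lambda+1}{2}(D-\ell)-\binom{u}{2}D\\
&=\binom{\Lambda+1}{2}\ell-\binom{s+1}{2}D.
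\end{align*}
Together with \eqref{upper}, this proves \eqref{goal}.
\end{IEEEproof}

\subsection{Arbitrary Keys and Profiles}
\begin{prop}\label{prop2}
In any scheme, the collection $T'$ of the keys at the helpers with $\cL_\lambda\geq N$ satisfies
\[
H(T')\geq B\sum_{\lambda=1}^\Lambda(\cL_\lambda-\Nb)^+\big(1-(\lambda-1)m\big)^+.
\]
\end{prop}
\begin{IEEEproof}
At each helper with $\cL_\lambda\geq N$, set aside one user $g_\lambda$. Among the others, choose $\lfloor(\cL_\lambda-1)/\Nb\rfloor$ disjoint groups of $\Nb$ users. List all the groups in increasing order of helper.

Fix a group $\cJ$ at helper $\lambda$. Let its users request the files $2,\dots,N$, let $g_\mu$ request file $2$ for $\mu<\lambda$, and let everyone else request file $1$. Lemma~\ref{lem1} applies at helpers $1,\dots,\lambda$. With $C=(X_\bd,W^1)$, the keys of all earlier groups are functions of $(C,Z_1,\dots,Z_\lambda)$. As in \eqref{dev}, $H(T_\cJ\mid C,Z_\lambda)=\Nb B$. So the entropy of $T_\cJ$ given the keys of the earlier groups is at least
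\[
H(T_\cJ\mid C,Z_1,\dots,Z_\lambda)\geq\big(\Nb-(\lambda-1)M\big)^+B.
\]
The claim follows from the chain rule, since $\Nb\lfloor(\cL_\lambda-1)/\Nb\rfloor\geq\cL_\lambda-\Nb$.
\end{IEEEproof}

\subsection{File-Wise Placement}\label{sec4D}
\begin{prop}\label{prop3}
On a uniform profile with $N\geq K$, every scheme with file-wise placement and fresh keys satisfies $R\geq L\rho(M/N)$.
\end{prop}
\begin{IEEEproof}
Fix $s\in[\Lambda]$. Choose disjoint blocks $\mathcal{I}_1,\dots,\mathcal{I}_\Lambda$ of $L$ files each. Let $V_i=(V^n)_{n\in\mathcal{I}_i}$ and $z_{\lambda,i}=\sum_{n\in\mathcal{I}_i}H(Z_\lambda^n)$. Let $\cF_i$ consist of $T$ and of all $V^n$ with $n\notin\mathcal{I}_1\cup\dots\cup\mathcal{I}_i$. Then $\cF_{i-1}=(\cF_i,V_i)$, and $V_i$ is independent of $\cF_i$.

For $j=0,\dots,s-1$, let $X_j$ be the broadcast when the users of each helper $\lambda$ request the $L$ files of block $\lambda-j$, with the block index taken modulo $\Lambda$. We draw these broadcasts independently given $(V,T)$. Put
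\[
f_\lambda(j)=H(Z_\lambda\mid\cF_{\lambda-j},X_{<j}).
\]
Let $0\leq j<\min\{s,\lambda\}$ and $i=\lambda-j$. Then
\begin{align*}
f_\lambda(j)-f_\lambda(j+1)&\geq I(Z_\lambda;V_i\mid\cF_i,X_{\leq j})\\
&=H(V_i)-I(V_i;X_{\leq j}\mid\cF_i)\\
&\qquad-H(V_i\mid Z_\lambda,\cF_i,X_{\leq j}).
\end{align*}
The files of block $i$ are determined by $(Z_\lambda,T,X_j)$, and are independent of $Z_\lambda$ by Lemma~\ref{lem1}. The last entropy is thus at most $H(V_i)-z_{\lambda,i}-LB$, and
\begin{equation}\label{fw}
f_\lambda(j)-f_\lambda(j+1)\geq z_{\lambda,i}+LB-I(V_i;X_{\leq j}\mid\cF_i).
\end{equation}

Sum \eqref{fw} over the $\binom{\Lambda+1}{2}-\binom{\Lambda-s+1}{2}$ admissible pairs $(\lambda,j)$. For fixed $\lambda$, the left sides add up to at most $f_\lambda(0)=\sum_{i\leq\lambda}z_{\lambda,i}$. For fixed $j$, the chain rule bounds the sum of the mutual informations by $H(X_{\leq j})\leq(j+1)RB$. Therefore
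\begin{multline*}
\binom{s+1}{2}RB+\sum_{\lambda}\sum_{1\leq i\leq\lambda-s}z_{\lambda,i}\\
\geq\Big[\binom{\Lambda+1}{2}-\binom{\Lambda-s+1}{2}\Big]LB.
\end{multline*}
The double sum has $\binom{\Lambda-s+1}{2}$ terms. If the blocks are chosen uniformly at random, each term has mean at most $LMB/N$. Averaging and comparing with \eqref{rho} completes the proof.
\end{IEEEproof}

\section{Main Results}\label{sec5}
Let $\Delta=(N-1)\Lambda+N+\Lambda M$. This quantity depends neither on $K$ nor on the profile.

\begin{thm}\label{thm1}
Consider the uniform profile with $L=K/\Lambda$ users per helper, and any $N\geq2$ and $M\geq0$.
\begin{enumerate}[(i)]
\item The optimal rate $R^*_{\mathrm{lin}}$ of schemes with linear keys satisfies
\[
L\rho\Big(\frac{M}{N-1}\Big)-\Delta\leq R^*_{\mathrm{lin}}\leq L\rho\Big(\frac{M}{N-1}\Big).
\]
In particular, $R^*_{\mathrm{lin}}/K\to\rho\big(\frac{M}{N-1}\big)/\Lambda$ as $L\to\infty$.
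\item For every $L\geq1$, the optimal rate of padded schemes with linear keys is exactly $L\rho\big(\frac{M}{N-1}\big)$. Its corner points are
\[
(M,R)=\Big(\frac{(N-1)t}{\Lambda-t},\frac{K}{t+1}\Big),\quad t=0,\dots,\Lambda-1.
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The upper bounds are given by Section~\ref{sec3}. For (i), let $L\geq N$, and take any demand in which every helper sees two different requests. Proposition~\ref{prop1} and \eqref{keyrate} give
\begin{equation}\label{refined}
R\geq(L-\Nb)\rho(m)-I(T;V)/B.
\end{equation}
For $L<N$, \eqref{refined} is trivial. Now use $\rho(m)\leq\Lambda$ and $I(T;V)\leq(N+\Lambda M)B$.

For (ii), apply Proposition~\ref{prop1} to the scheme of Lemma~\ref{lem2}, whose keys are again linear. This gives $rH(T)\geq(rL-\Nb)\rho(m)B$ for all large $r$, and hence $H(T)\geq L\rho(m)B$. For a padded scheme, \eqref{keyrate} gives $H(X_\bd)\geq H(T)$ for every $\bd$.
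\end{IEEEproof}

\begin{rem}
The lower bound in (ii) holds for each demand vector separately. It therefore also applies to the average rate, and to the rate on distinct demands used in \cite{MR}, provided the scheme serves all demands. The proof also shows that our scheme uses the least key entropy in its class.
\end{rem}

\begin{rem}
Without padding, the additive term cannot simply be dropped. For $N=K=3$, \cite{FLK3} gives a linear code of rate $2$ with files of two symbols and caches of three symbols. Regard one symbol of each cache as helper content and the other two as a key. This is a scheme with linear keys for $L=1$ and $M=1/2$, whereas $\rho(1/4)=9/4$.
\end{rem}

\begin{thm}\label{thm2}
For any profile, let
\[
\underline{R}=\sum_{\lambda=1}^\Lambda\cL_\lambda\Big(1-\frac{(\lambda-1)M}{N-1}\Big)^+.
\]
Every scheme, with arbitrary keys, has $R\geq\underline{R}-\Delta$, and every padded scheme has $R\geq\underline{R}$. Moreover, $R^s(\bL,M)\leq2\underline{R}$ for all $M$, and $R^s(\bL,M)=\underline{R}$ for $M\leq(N-1)/(\Lambda-1)$.
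\end{thm}
\begin{IEEEproof}
The first bound follows from Proposition~\ref{prop2} and \eqref{keyrate}. For the second, apply Proposition~\ref{prop2} to the scheme of Lemma~\ref{lem2} and let $r\to\infty$, as in Theorem~\ref{thm1}. For $t=0$ and $t=1$, \eqref{rate} equals $\underline{R}$. Both $R^s$ and $\underline{R}$ are linear in $M$ between these points, which proves the last assertion.

It remains to prove the factor of $2$ for $m>0$. Both formulas are linear in $\bL$, and $\bL$ is a nonnegative combination of the vectors with $s$ ones followed by zeros. It suffices to compare the formulas on such a vector. There $R^s\leq\min\{s,\rho(m)\}$. If $x_{t-1}\leq m\leq x_t$, then $\rho(m)\leq\Lambda/t=1+1/x_t$. So $\rho(m)\leq1+y$ with $y=1/m$, and this also holds for $m\geq\Lambda-1$.

If $s-1\leq y$, then $2\underline{R}=s(2-(s-1)/y)\geq s$. Otherwise, put $b=\lfloor y\rfloor+1$. Then $2\underline{R}=2b-b(b-1)/y$, and
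\[
2\underline{R}-(1+y)=(y-b+1)(b-y)/y\geq0.
\]
In both cases $R^s\leq2\underline{R}$.
\end{IEEEproof}

\begin{thm}\label{thm3}
On the uniform profile with $N\geq K$, the optimal rate of schemes with file-wise placement and fresh keys is exactly $L\rho(M/N)$. The scheme of \cite{MR} achieves it.
\end{thm}
\begin{IEEEproof}
Combine Proposition~\ref{prop3} with \cite[Theorem~1]{MR}, which achieves $K/(t+1)$ at $M=Nt/(\Lambda-t)$, and the interpolating segments by memory sharing, using file-wise placement and fresh keys.
\end{IEEEproof}

\begin{rem}
The function $\rho$ is strictly decreasing on $[0,\Lambda-1]$. Our scheme thus has a strictly smaller rate than that of \cite{MR} on the uniform profile whenever $0<M<N(\Lambda-1)$. For $N\geq K$, Theorems~\ref{thm1}(ii) and~\ref{thm3} show what coding across files is worth to padded schemes with linear keys: it reduces the helper memory needed for a given rate by exactly the factor $(N-1)/N$.
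\end{rem}

\section{Conclusion}\label{sec6}
For equally loaded helpers and linear keys, we determined the rate-memory trade-off of secretive coded caching with shared caches. The characterization is exact for padded schemes, and holds up to a term independent of the number of users for all other schemes with linear keys. We also showed that, for equal loads and $N\geq K$, the scheme of Meel and Rajan is optimal among file-wise placements with fresh keys.

Three cases are not settled. First, for nonlinear keys and general placements, a factor of $2$ remains. Tian \cite{Tian} recently removed the linearity assumption from the related regenerating code bound by using conditional copies, but we do not know how to do so in \eqref{rec}. Second, for schemes that are neither padded nor file-wise with fresh keys, our bounds are informative only when there are more users per helper than files. Third, the exact trade-off for non-uniform profiles beyond the first segment is open.

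\end{document}
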